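\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{open}{Open problem}

\title{Separating two words with a temporal formula is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding a smallest formula of linear temporal logic (LTL) that accepts given positive words and rejects given negative ones. Mascle, Fijalkow and Lagarde proved it $\NP$-complete over a fixed alphabet, without the until operator and with unboundedly many words. We prove that for the full logic, with or without negation, it is $\NP$-hard to approximate within every constant factor, even for one positive and one negative word over a two-letter alphabet. We also classify all $64$ fragments built from $\U$, $\F$, $\G$, $\X$, $\land$ and $\lor$ for a bounded number of words. Every fragment with until is inapproximable within any constant, for two words over at most five letters. Seven fragments without until have a constant-factor approximation, but are $\NP$-hard to approximate within $3-\epsilon$ for two binary words. The other $25$ are solvable in polynomial time.
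\end{abstract}

\section{Introduction}

This paper is about the cost of explaining the difference between two traces. In the learning problem for linear temporal logic ($\LTL$), one is given positive and negative words and looks for a smallest formula that separates them. The simplest samples have one word of each kind, say a correct and a faulty execution. Exact learners, such as the SAT-based one of Neider and Gavran~\cite{NG}, take exponential time in the worst case. We ask whether this is due to the number of examples.

\medskip
The complexity of the problem was first studied by Fijalkow and Lagarde~\cite{FL}. Mascle, Fijalkow and Lagarde~\cite{MFL} then classified the negation-free fragments without until. Over a fixed alphabet of two or three letters, learning is $\NP$-complete when the operators include $\set{\X,\land}$, $\set{\X,\lor}$, $\set{\F,\land}$ or $\set{\G,\lor}$, and polynomial otherwise. For a fixed alphabet, their inapproximability results give a factor $1+\epsilon$. Among the questions they leave open are the until operator, approximation ratios, and the case of a fixed number of words. Bordais, Neider and Roy~\cite{BNR} proved $\NP$-completeness with until when the propositions are part of the input and size counts distinct subformulas. All these reductions use unboundedly many words.

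\medskip
Bounded samples have been studied for conjunctive temporal queries. Fortin et al.~\cite{Fortin} determine when the \emph{existence} of a separating query is tractable. Ryzhikov, Wolter and Zakharyaschev~\cite{RWZ} refine this for path queries, and also consider queries of least temporal depth. In branching time, Martens and Groote~\cite{MG} showed that finding a smallest Hennessy--Milner formula distinguishing two states is $\NP$-hard, but there a state generates many paths. We know of no earlier hardness result for minimising an $\LTL$ formula on two words.

\medskip
\textbf{Our contributions.}
We use the setting of~\cite{MFL} and add the until operator $\U$.
\begin{itemize}
\item Section~\ref{sec:easy} gives exact and approximation algorithms for fragments without until, for a bounded number of words (Theorem~\ref{thm:algo}).
\item Section~\ref{sec:nountil} shows that the until-free fragments containing $\set{\F,\X,\land}$ or $\set{\G,\X,\lor}$ are hard to approximate within $3-\epsilon$ for two binary words (Theorem~\ref{thm:nountil}). For $\LTL(\F,\X,\land)$ the constant $3$ is optimal.
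\item Section~\ref{sec:noand} excludes every constant ratio for two words when $\U$ is available and $\land$ is not (Theorem~\ref{thm:noand}).
\item Section~\ref{sec:until} does the same when both are available (Theorem~\ref{thm:until}). This is our principal result. It covers the full logic over two letters, and answers Open problem~1 of~\cite{MFL} already for two words (Corollary~\ref{cor:np}).
\end{itemize}
Section~\ref{sec:open} lists what remains open.

\medskip
\textbf{Summary of results.}
The four theorems combine into a trichotomy. Table~\ref{tab} gives the number of letters that each reduction needs.

\begin{theorem}\label{thm:main}
Fix $Op\subseteq\set{\U,\F,\G,\X,\land,\lor}$, an alphabet with at least five letters, and $n\ge2$. On samples of at most $n$ words, finding a smallest separating formula of $\LTL(Op)$ is:
\begin{enumerate}
\item $\NP$-hard to approximate within every constant, if $\U\in Op$;
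\item approximable within a constant in polynomial time, and $\NP$-hard to approximate within $3-\epsilon$ for every $\epsilon>0$, if $\U\notin Op$ and $Op$ contains $\set{\F,\X,\land}$ or $\set{\G,\X,\lor}$;
\item solvable in polynomial time otherwise.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{4.6cm}|p{6.6cm}|c|}
\hline
\textbf{Operators} & \textbf{At most $n$ words, $n\ge2$ fixed} & \textbf{Letters for hardness}\\\hline
$\set{\U,\X,\land}\subseteq Op$ & no constant ratio (Thm.~\ref{thm:until}) & 2\\\hline
$\set{\U,\land}\subseteq Op$, $\X\notin Op$ & no constant ratio (Thm.~\ref{thm:until}) & 3\\\hline
$\U\in Op$, $\land\notin Op$ & no constant ratio (Thm.~\ref{thm:noand}) & 5\\\hline
$\U\notin Op$, and $Op$ contains $\set{\F,\X,\land}$ or $\set{\G,\X,\lor}$ & some constant ratio (Thm.~\ref{thm:algo}), but none below $3$ (Thm.~\ref{thm:nountil}) & 2\\\hline
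the other $25$ sets & polynomial time (Thm.~\ref{thm:algo}) & --\\\hline
\end{tabular}
\caption{Learning from few words over a fixed alphabet. The negative results assume $\mathsf{P}\ne\NP$ and use two words.}
\label{tab}
\end{table}

\section{Preliminaries}

We fix an alphabet $\Sigma$. The positions of a word $w$ are $1,\dots,|w|$, and $w(i)$ is the letter at position $i$. Formulas are evaluated on non-empty finite words.

\paragraph{Syntax and semantics.}
The formulas of $\LTL(Op)$ are built from letters with the operators in $Op$. At position $i$ of $w$:
\begin{itemize}
\item a letter $c$ holds if $w(i)=c$, and Boolean connectives have their usual meaning;
\item $\X\phi$ holds if $i<|w|$ and $\phi$ holds at $i+1$;
\item $\F\phi$ holds if $\phi$ holds at some $j\ge i$, and $\G\phi$ holds if $\phi$ holds at all $j\ge i$;
\item $\phi\U\psi$ holds if $\psi$ holds at some $j\ge i$ and $\phi$ holds throughout $[i,j-1]$.
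\end{itemize}
We write $w\models\phi$ if $\phi$ holds at position $1$. As in~\cite{MFL}, the size $|\phi|$ counts the nodes of the syntax tree. An \emph{extended} formula may use all six operators, and also $\top$, $\bot$, negation and any binary Boolean connective. A formula is \emph{temporal} if its top operator is $\F$ or $\G$.

\paragraph{The learning problem.}
A sample consists of a non-empty set of positive words and a non-empty set of negative words. A formula \emph{separates} it if it is satisfied by all the positive words and by no negative word. We say that $\LTL(Op)$ is \emph{$\alpha$-hard for two words} if, given a positive word, a negative word and an integer $k$ in unary, it is $\NP$-hard to distinguish these cases:
\begin{itemize}
\item some formula of $\LTL(Op)$ of size at most $k$ is separating;
\item no formula of $\LTL(Op)$ of size at most $\alpha k$ is separating.
\end{itemize}
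Our reductions are deterministic, always produce samples that have a separating formula, and remain valid over larger alphabets.

\paragraph{Counting.}
The next fact is folklore, going back to Wolper~\cite{Wolper}. A version without until appears in~\cite{MFL}.

\begin{fact}\label{fact:count}
Let $x,y\in\Sigma^*$ and $w\in\Sigma^+$. For every extended formula $\phi$ and every $j\ge|\phi|$, we have $xw^jy\models\phi$ if and only if $xw^{j+1}y\models\phi$.
\end{fact}
\begin{proof}
We use induction on $\phi$, for all $x$ and $j$. Leaves and Boolean connectives are immediate. In the other cases, the induction hypothesis shows that each argument of the top operator has the same truth value on $x'w^{j-1}y$ and on $x'w^jy$, for every suffix $x'$ of $xw$. This settles $\X$. For $\F$, $\G$ and $\U$, label each position with the truth values of the arguments. The two sequences of labels have the forms $\alpha\beta\gamma$ and $\alpha\beta\beta\gamma$, with $|\alpha|=|x|$ and $|\beta|=|w|$. The same labels occur in both, and their first occurrences come in the same order. This determines the truth value of $\phi$.
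\end{proof}

\paragraph{Hitting sets.}
A \emph{set system} is a list of non-empty sets $T_1,\dots,T_r\subseteq[1,m]$ with $r\ge1$. A \emph{hitting set} is a subset of $[1,m]$ meeting every $T_j$, and $\tau$ denotes the least size of one. All our reductions start from the following special case of the theorem of Guruswami and Lee on rainbow-colourable hypergraphs.

\begin{theorem}[\cite{GL}]\label{thm:GL}
For every fixed integer $R\ge2$, it is $\NP$-hard to distinguish set systems of the following two kinds.
\begin{description}
\item[Yes:] $[1,m]$ can be partitioned into $R$ hitting sets.
\item[No:] every subset of $[1,m]$ with at least $m/R$ elements contains some $T_j$.
\end{description}
\end{theorem}

In a Yes instance, $\tau\le m/R$, and there is a hitting set whose complement is also a hitting set. In a No instance, $\tau>m-m/R$, and every colouring of $[1,m]$ with at most $R$ colours makes some $T_j$ monochromatic. We may assume that $m$ exceeds any given constant.

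\section{Easy fragments and an approximation algorithm}\label{sec:easy}

In this section samples have at most $n$ words, where $n$ is a constant, and $\U\notin Op$. A \emph{point} is a sample word together with one of its positions. The \emph{value} of a formula is the set of points where it holds. There may be exponentially many values. We show that polynomially many suffice, at the price of a constant overhead for each occurrence of $\X$.

\begin{theorem}\label{thm:algo}
Fix $\Sigma$, $n$ and $Op\subseteq\set{\F,\G,\X,\land,\lor}$. A polynomial-time algorithm decides whether a sample of at most $n$ words has a separating formula in $\LTL(Op)$, and if so returns one whose size is within a constant factor of the minimum. The factor is $3$ if $Op=\set{\F,\X,\land}$. It is $1$ if $Op$ contains neither $\set{\F,\X,\land}$ nor $\set{\G,\X,\lor}$.
\end{theorem}

We use two known results. First, for each such $Op$, the size of a smallest separating formula is bounded by a fixed polynomial in the size of the sample~\cite[Section~4]{MFL}. Second, given a tree grammar, one can compute in polynomial time a smallest tree derived from each non-terminal, with repeated subtrees shared~\cite{Knuth}.

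The first lemma is propositional: its \emph{atoms} are arbitrary formulas, treated as variables. Let $\beta(1)=1$ and $\beta(i)=1+2^{i+1}\beta(i-1)$.

\begin{lemma}\label{lem:group}
Let $\theta$ be an $\land/\lor$-combination of atoms which holds on a non-empty set $Q$ of points. There is an $\land/\lor$-combination $\theta'$ of at most $\beta(|Q|)$ conjunctions of atoms which holds on $Q$ and implies $\theta$. It uses each atom occurrence of $\theta$ at most once, and only connectives that appear in $\theta$.

Dually, if $\theta$ fails on all of $Q$, there is such a combination of disjunctions which fails on all of $Q$ and is implied by $\theta$.
\end{lemma}
\begin{proof}
We prove the first statement by induction on $|Q|$. View $\theta$ as a conjunction of atoms and disjunctions $\psi_i\lor\chi_i$. While one side of such a disjunction holds on all of $Q$, keep only that side and decompose again. At the end, the set $Q_i$ of points of $Q$ satisfying $\psi_i$ is neither empty nor equal to $Q$, and $\chi_i$ holds on $Q\setminus Q_i$.

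For each set $Q'$ occurring among the $Q_i$, replace the disjunctions with $Q_i=Q'$ by the single formula
\[
\Big(\bigwedge_{Q_i=Q'}\psi_i\Big)\lor\Big(\bigwedge_{Q_i=Q'}\chi_i\Big),
\]
which implies each of them and holds on $Q$. Now apply the induction hypothesis to its left side with $Q'$ and to its right side with $Q\setminus Q'$.
\end{proof}

\begin{proposition}\label{prop:normal}
Let $\kappa=13|\Sigma|\beta(n)$. One can compute in polynomial time a family $\cV$ of sets of points with the following property. If $\phi\in\LTL(Op)$ is a smallest separating formula and has $x$ occurrences of $\X$, then some separating $\phi'\in\LTL(Op)$ has size at most $|\phi|+\kappa x$, and the values of all its subformulas lie in $\cV$. If $Op=\set{\F,\X,\land}$, we also have $|\phi'|\le3|\phi|$.
\end{proposition}
\begin{proof}
The nodes $\F$ and $\G$ cut $\phi$ into \emph{layers}. A layer $\theta$ is either $\phi$ or the argument of an $\F$ or a $\G$, seen as built with $\X,\land,\lor$ from \emph{leaves}, which are letters or temporal formulas. Let $L$ be the number of nodes $\X$ in the layer, outside its leaves. As $\X$ distributes over $\land$ and $\lor$, the layer is equivalent to an $\land/\lor$-combination of atoms $\X^j\lambda$ with $j\le L$, one for each leaf $\lambda$. We rewrite the layers from the innermost outwards, keeping the values of temporal formulas unchanged.

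\emph{Grouping.} We apply Lemma~\ref{lem:group} as follows.
\begin{itemize}
\item Under an $\F$, let $Q$ contain the last point of each word where $\theta$ holds, if there is one. We use the first statement.
\item Under a $\G$, let $Q$ contain the last point of each word where $\theta$ fails, if there is one. We use the dual statement.
\item For the top layer, let $Q$ contain the first points of the positive words. We use the first statement.
\end{itemize}
In the first two cases $Q\ne\emptyset$, since otherwise the operator would not change the value and could be deleted from $\phi$. The rewriting preserves the value of $\F\theta$ or $\G\theta$, or, in the third case, separation. We call the resulting conjunctions or disjunctions of atoms \emph{groups}.

\emph{Saturation.} If $L\ge1$, we enlarge each group $\gamma$ that has at least two atoms.
\begin{itemize}
\item If $\gamma$ is a conjunction, let $Q_\gamma\subseteq Q$ be the set where it holds. We add all atoms $\X^jc$, with $j\le L$ and $c\in\Sigma$, that hold on all of $Q_\gamma$.
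\item If $\gamma$ is a disjunction, let $Q_\gamma\subseteq Q$ be the set where it fails. We add all atoms $\X^jc$ and $\X^j\G c$, with $j\le L$ and $c\in\Sigma$, that fail on all of $Q_\gamma$.
\end{itemize}
Conjunctions get stronger, disjunctions get weaker, and no truth value on $Q$ changes. So the value of $\F\theta$ or $\G\theta$, or separation, is still preserved. Only operators of $Op$ are used.

We finally write each group in the nested form $\gamma_0$, where $\gamma_j=\alpha_j\circ\X\gamma_{j+1}$. Here $\circ$ is the connective of the group, $\alpha_j$ joins by $\circ$ the leaves $\lambda$ of its atoms $\X^j\lambda$, and empty parts are omitted. This defines $\phi'$.

\emph{Size.} A layer with $L=0$ does not grow. If $L\ge1$, each group has at most $L$ nodes $\X$ and at most $2|\Sigma|(L+1)$ new leaves. Each new leaf costs at most $3$, including its connective. Hence the layer grows by at most $\kappa L$.

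If $Op=\set{\F,\X,\land}$, each layer is a single conjunction with $Q_\gamma=Q\neq\emptyset$. At most one letter is added for each $j$, so the layer grows by at most $2(L+1)$. The sum of $L+1$ over all layers is one more than the number of nodes $\X$ and $\F$, hence at most $|\phi|$. Thus $|\phi'|\le3|\phi|$.

\emph{Values.} A subformula of a group, other than those strictly inside a leaf, is equivalent to a conjunction or a disjunction of atoms. We treat its letter atoms and its temporal atoms separately.

The letter atoms form a subset of $\Sigma$, or a single atom $\X^jc$, or the set of letter atoms of $\gamma_j$ or $\X\gamma_{j+1}$ in a saturated group. In the last case they are determined by $Q_\gamma$, $L$, $j$ and $\circ$. As $|Q_\gamma|\le n$ and $L\le|\phi|$ is polynomially bounded, we can list polynomially many candidates for the value of this part.

We claim that the value of the temporal part is a union of at most $n+2$ intervals in each word. Each temporal atom holds on an interval, which settles conjunctions and single atoms. Within a disjunction $\alpha_j$, the temporal part holds on a prefix and a suffix. It remains to treat $\gamma_j$ in a saturated disjunction, since $\X\gamma_{j+1}$ is obtained by a shift.

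The atoms of the form $\X^{i-j}\F\psi$ together hold on a prefix. For the others, fix a word $w$ with last letter $c$, and index its positions by their distance to the last one. Let
\[
I=\set{i\in[j,L] : \X^i\G c\text{ fails on all of }Q_\gamma}.
\]
Each point of $Q_\gamma$ excludes an interval of exponents, so $I$ is a union of at most $n+1$ intervals. For $i\in I$, the atom $\X^{i-j}\G c$ belongs to $\gamma_j$ and holds at distance $i-j$, if that position exists.

Conversely, suppose that an atom $\X^{i-j}\G\psi$ of $\gamma_j$ holds somewhere in $w$. Then it holds on an interval of distances beginning at $i-j$, and the one-letter word $c$ satisfies $\psi$. By induction on negation-free formulas, every word in $c^+$ then satisfies $\psi$; the case of $\X$ is vacuous. Hence $\G c$ implies $\G\psi$. Since $\X^i\G\psi$ fails on $Q_\gamma$, we get $i\in I$. Every maximal interval covered by these atoms therefore contains a maximal interval of $(I-j)\cap[0,|w|-1]$, which proves the claim.

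We have listed polynomially many candidates for the values inside groups. Let $\cV$ consist of all sets obtained from them by a $\cap/\cup$-expression with at most $\beta(n)$ operands.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
The value of a formula is determined by its top operator and the values of its arguments. So the formulas of $\LTL(Op)$ whose subformulas all have values in $\cV$ are generated by a tree grammar with non-terminals $\cV$. We compute a smallest separating one. Proposition~\ref{prop:normal} gives the ratios $1+\kappa$ and $3$, and optimality when $\X\notin Op$.

Suppose that $\X\in Op$ and that $Op$ contains neither triple. If $Op\subseteq\set{\X,\F,\G}$, a smallest separating formula is computable in polynomial time by~\cite[Section~5]{MFL}. Otherwise $Op$ is included in $\set{\X,\land,\lor}$, $\set{\X,\F,\lor}$ or $\set{\X,\G,\land}$.

We first find a smallest temporal formula for each achievable value. For $\set{\X,\F,\lor}$, record for each word the last position where a formula $\theta$ holds, or $0$ if there is none. This tuple determines the value of $\F\theta$. The operator $\lor$ takes maxima, $\F$ changes nothing, and $\X$ decrements the non-zero entries. So the tuples serve as the non-terminals of a grammar of polynomial size. For $\set{\X,\G,\land}$ we record the last position where $\theta$ fails. Then $\land$ takes maxima, $\G$ changes nothing, and $\X$ yields the length of the word.

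For the top layer we use non-terminals $(j,A)$, with $j$ up to the polynomial size bound. They stand for the formulas that hold at position $j+1$ in exactly the sample words of $A$. The leaves are the letters and the temporal formulas just found. The connectives intersect or unite the sets $A$, and $(j,A)$ derives $\X$ applied to $(j+1,A)$. We return a smallest formula derived from $(0,A)$, where $A$ is the set of positive words.
\end{proof}

\section{Hardness for fragments without the until operator}\label{sec:nountil}

We turn to the seven until-free fragments for which Theorem~\ref{thm:algo} is not exact. We keep the encoding of sets by binary words from~\cite{FL,MFL}, and the use of repetition to neutralise $\F$ and $\G$ from~\cite[Section~7]{MFL}. The difference is that all sets go into one word, so one temporal operator has to remain useful.

\begin{theorem}\label{thm:nountil}
If $\U\notin Op$ and $Op$ contains $\set{\F,\X,\land}$ or $\set{\G,\X,\lor}$, then $\LTL(Op)$ is $(3-\epsilon)$-hard for two words over $\set{a,b}$, for every $\epsilon>0$. The same holds for extended formulas without until.
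\end{theorem}

Given a set system, let $M=3m+5$. For $T\subseteq[1,m]$ let $B_T=b\,y\,b$, where $y$ has length $m$, with $y(i)=b$ for $i\in T$ and $y(i)=a$ otherwise. Put
\[
z=a^M\,b\,a^M B_{T_1}a^M\cdots B_{T_r}a^M,\qquad v=z^{2M},\qquad u=a^MB_\emptyset\,v .
\]

\begin{proposition}\label{prop:nountil}
Every extended formula without until that holds on exactly one of $u$ and $v$ has size at least $m+2\tau+5$.
\end{proposition}
\begin{proof}
Let $|\phi|<m+2\tau+5\le M$. Let $\theta$ be the argument of an $\F$ or a $\G$ in $\phi$. Consider the letters of $\theta$ outside its temporal subformulas, and let $D\subseteq[0,M-1]$ collect the numbers of nodes $\X$ above them in $\theta$.

We first show that for every position $i$ in the prefix $a^MB_\emptyset$ of $u$, there is a position $i'\le|z|$ such that $u(i+d)=(zz)(i'+d)$ for all $d\in D$. The set $i+D$ lies in $a^MB_\emptyset a^M$, which has two letters $b$. If it contains at most one of them, we find $i'$ in the prefix $a^Mba^M$ of $z$. If it contains both, let $H\subseteq[1,m]$ be the set of positions of the middle factor of $B_\emptyset$ that it contains. Then $\theta$ has at least $m+1$ nodes $\X$, at least $|H|+2$ leaves and at least $|H|+1$ binary nodes. So $|\phi|\ge m+2|H|+5$ and $|H|<\tau$. Hence $H$ misses some $T_j$, and we obtain $i'$ by aligning $B_\emptyset$ with $B_{T_j}$.

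Next we show by induction on $\delta\ge1$ that a temporal subformula in which $\F$ and $\G$ are nested to depth $\delta$ has a constant truth value on the prefix $u_\delta=a^MB_\emptyset z^{2M-2\delta}$ of $u$. Let $\theta$ be its argument. The temporal subformulas of $\theta$ are constant on $u_\delta zz$. So, at a position $i$ of $u_\delta z$, the truth of $\theta$ depends only on the letters at $i+D$. By the previous paragraph and periodicity, every truth value that $\theta$ takes in $u_\delta$ is taken again in the next copy of $z$. Thus $\F\theta$ and $\G\theta$ are constant on $u_\delta$.

Since $\delta<M$, all temporal subformulas of $\phi$ are constant on $a^MB_\emptyset zz$. As $u$ and its suffix $v$ both begin with $a^M$, the formula $\phi$ does not distinguish them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nountil}]
Let $\set{i_1<\dots<i_\tau}$ be a hitting set. The formula
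\[
\F\big(b\land\X^{i_1}(a\land\X^{i_2-i_1}(a\land\cdots\X^{i_\tau-i_{\tau-1}}(a\land\X^{m+1-i_\tau}b)\cdots))\big)
\]
has size $m+2\tau+5$ and holds on $u$. It fails on $v$, where two letters $b$ at distance $m+1$ are always the two ends of some $B_{T_j}$.

Exchanging $\F$ with $\G$, $\land$ with $\lor$, and $a$ with $b$ gives a formula of $\LTL(\G,\X,\lor)$. It has the opposite truth values on $u$ and $v$, because every $b$ is followed by at least $M$ letters.

So, for the appropriate choice of positive word, the minimum is exactly $m+2\tau+5$. It is at most $m+2m/R+5$ on Yes instances of Theorem~\ref{thm:GL}, and more than $3m-2m/R$ on No instances. The ratio exceeds $3-\epsilon$ for large $R$ and $m$.
\end{proof}

\section{Hardness for fragments with until and without conjunction}\label{sec:noand}

An until can jump over padding, so the previous lower bound does not survive its addition. In this section and the next we store information in the lengths of long repetitions, as in~\cite[Section~8]{MFL}. Without conjunction, the lower bound comes from the fact that a formula fails for a reason involving few positions.

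\begin{theorem}\label{thm:noand}
If $\U\in Op\subseteq\set{\U,\F,\G,\X,\lor}$, then $\LTL(Op)$ is $\alpha$-hard for two words over $\set{a,b,c,d,e}$, for every constant $\alpha$.
\end{theorem}

Suppose that some positions of a word $v$ are marked, including the first and the last. A \emph{variant} of $v$ is obtained by replacing each maximal unmarked factor by a possibly empty word over the letters of that factor. The variants form a monomial language in the sense of~\cite{PW}.

\begin{lemma}\label{lem:marks}
If $\phi\in\LTL(\U,\F,\G,\X,\lor)$ and $v\not\models\phi$, one can mark at most $2|\phi|$ positions of $v$ so that no variant satisfies $\phi$.
\end{lemma}
\begin{proof}
Write $i'$ for the position that a marked position $i$ takes in a variant. We prove the following by induction on $\psi$. If $i\le j$ are marked and $\psi$ fails throughout $[i,j]$, we can add at most two marks per operator of $\psi$ so that $\psi$ fails throughout $[i',j']$ in every variant. Adding further marks preserves this conclusion.
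\begin{itemize}
\item For a letter no mark is needed, since no new letter appears between $i'$ and $j'$.
\item For $\psi_1\lor\psi_2$, treat both disjuncts on $[i,j]$.
\item For $\F\psi_1$, treat $\psi_1$ on $[i,|v|]$.
\item For $\G\psi_1$, mark some $k\ge j$ where $\psi_1$ fails, and treat $\psi_1$ on $[k,k]$.
\item For $\X\psi_1$ there is nothing to do if $i=|v|$. Otherwise mark $i+1$ and $k=\min(j+1,|v|)$, and treat $\psi_1$ on $[i+1,k]$. Adjacent marked positions stay adjacent in variants.
\item For $\psi_1\U\psi_2$, note that $\psi_2$ fails throughout $[i,j]$. If it fails throughout $[i,|v|]$, treat it on that interval. Otherwise, as the until fails at $j$, there is $k\ge j$ such that $\psi_1$ fails at $k$ and $\psi_2$ fails throughout $[i,k]$. Mark $k$, and treat $\psi_1$ on $[k,k]$ and $\psi_2$ on $[i,k]$.
\end{itemize}
The lemma is the case $\psi=\phi$ and $i=j=1$, starting from the marks $1$ and $|v|$.
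\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noand}]
Given a set system and $T\subseteq[1,m]$, define the \emph{block} $B_T=y_1c\,y_2c\cdots y_mc\,d$, where $y_i=(ba)^m$ if $i\in T$ and $y_i=(ba)^{m+1}$ otherwise. Let $z$ be the concatenation of $m^2$ copies of $B_{[1,m]}$. The positive and negative words are
\[
u=z\,B_{T_1}\,z\,B_{T_2}\,z\cdots B_{T_r}\,z\,e,\qquad v=z\,B_\emptyset\,z\,e .
\]
We show that the minimal size lies between $m\tau/2$ and $10m\tau$. It is then at most $10m^2/R$ on Yes instances of Theorem~\ref{thm:GL} and more than $m^2/4$ on No instances, so taking $R\ge40\alpha$ suffices.

\emph{Lower bound.} Suppose that $v\not\models\phi$ and $2|\phi|<m\tau$, and mark $v$ by Lemma~\ref{lem:marks}. Fewer than $\tau$ indices $i$ are such that the factor $y_i$ of $B_\emptyset$ has at least $m$ marks, so these indices miss some $T_j$. For each $i\in T_j$ we delete an unmarked factor $ba$ from $y_i$. This turns $B_\emptyset$ into $B_{T_j}$.

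There are fewer than $m^2$ marks, so each of the two copies of $z$ has an unmarked block, which we may replace by any word over $\set{a,b,c,d}$. In this way $z$ can become any word over these letters that begins and ends with $z$ and is either $z$ itself or at least twice as long. The parts of $u$ before $B_{T_j}$, and between $B_{T_j}$ and $e$, are such words. Hence $u$ is a variant of $v$, and $u\not\models\phi$.

\emph{Upper bound.} The set of positions satisfying $\psi\U\theta$ is obtained by extending the set for $\theta$ leftwards through positions satisfying $\psi$. In our words, $b\U a$ holds exactly at the letters $a$ and $b$. Define
\[
\mathrm{Skip}(\theta)=(b\U a)\U(c\U\theta),\qquad \mathrm{Pair}(\theta)=b\U(a\U\theta),
\]
\[
\theta_i=\mathrm{Skip}^{i-1}\Big(\mathrm{Pair}^{m}\big(c\U\mathrm{Skip}^{m-i}(d)\big)\Big).
\]
The formula $\theta_i$ has size $10m-3$. It fails at $e$ and holds on a non-empty suffix of each block.

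To find this suffix in $B_T$, read $\theta_i$ from the inside. The first $m-i$ skips cover $y_{i+1}c\cdots y_mc\,d$. The next steps add a letter $c$ and the last $m$ pairs of $y_i$. If $i\in T$, all of $y_i$ is covered, and the remaining skips reach the start of the block. If $i\notin T$, one pair of $y_i$ is left, so $i$ further skips would be needed and only $i-1$ remain. Thus $\theta_i$ holds on all of $B_T$ if and only if $i\in T$.

Let $\set{i_1,\dots,i_\tau}$ be a hitting set and $\Theta=\theta_{i_1}\U(\theta_{i_2}\U(\cdots\U\theta_{i_\tau}))$. On formulas that hold on a non-empty suffix of each block and fail at $e$, the operator $\U$ acts as a disjunction. So $\Theta$ holds on all blocks of $u$, and fails at the start of $B_\emptyset$. The formula $\Theta\U e\in\LTL(\U)$ is therefore separating, and its size is at most $10m\tau$.
\end{proof}

\section{Hardness for fragments with until and conjunction}\label{sec:until}

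The remaining fragments include the full logic. The proof has three parts. We first encode a large alphabet so that any formula within a constant factor of the intended size acts as an automaton with a constant number of states. We then build two words that such an automaton can distinguish only if it yields a colouring of the set system with no monochromatic set. Finally, we separate the words by a small formula when a colouring with two colours exists.

\begin{theorem}\label{thm:until}
Let $\alpha$ be any constant. Then $\LTL(Op)$ is $\alpha$-hard for two words over $\set{a,b}$ if $\set{\U,\X,\land}\subseteq Op$, and over $\set{a,b,c}$ if $\set{\U,\land}\subseteq Op$. Both statements remain true if any further operators of extended formulas are allowed.
\end{theorem}

\subsection*{Small formulas act as bounded automata}

In this subsection, formulas are extended formulas without $\F$ and $\G$. Fix non-empty words $p,q$ and integers $g,K,t\ge1$. Put $M=tK$ and $\Gamma=[1,g]$. The \emph{cells} are the words
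\[
z_i=p^{K+1+i}q\qquad(0\le i\le g),
\]
and $z=z_0$ is the \emph{blank} cell. Let $h_0$ be the morphism that sends $i\in\Gamma$ to $z^Mz_i$. We encode $W\in\Gamma^*$ by $h(W)=h_0(W)z^M$. Then $h(VW)=h_0(V)h(W)$, and $h(W)$ begins with $z^M$. By Fact~\ref{fact:count},
\begin{equation}\label{eq:period}
h(W)\models\psi\iff z\,h(W)\models\psi\qquad\text{whenever }|\psi|\le M.
\end{equation}

Let $\cS$ be the set of suffixes of products of cells, including the empty word. Let $\cS_0$ be the set of non-empty suffixes of $z$. The \emph{residual} of $\psi$ at $W$ is
\[
\rho_\psi(W)=\set{x\in\cS : x\,h(W)\models\psi}.
\]
Let $\nu(\psi)$ be the number of distinct residuals of $\psi$ as $W$ ranges over $\Gamma^*$. We call $\emptyset$ and $\cS$ the \emph{trivial} residuals. Define $f(1)=1$ and $f(j+1)=2f(j)^2+2$.

\begin{proposition}\label{prop:states}
If $|\phi|\le tK$, then $\nu(\phi)\le f(t)$.
\end{proposition}

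The point is that this bound depends neither on $K$ nor on $g$. Call a formula \emph{light} if its size is at most $K$.

\begin{lemma}\label{lem:light}
A light formula $\theta$ has a single residual $\rho_\theta$. If $\cS_0\subseteq\rho_\theta$ then $\rho_\theta=\cS$, and if $\cS_0\cap\rho_\theta=\emptyset$ then $\rho_\theta=\emptyset$.
\end{lemma}
\begin{proof}
We associate a word $\bar x\in\cS_0$ with each $x\in\cS$. Let $\bar x=z$ if $x$ is empty, and $\bar x=x$ if $x\in\cS_0$. Otherwise write $x$ as a non-empty suffix $x_0$ of a cell, followed by cells. If $x_0\in\cS_0$, let $\bar x=x_0$. If not, $x_0=p'p^jq$ with $j>K$ and $p'$ a proper suffix of $p$, and we let $\bar x=p'p^Kq$.

By Fact~\ref{fact:count}, changing an exponent that is at least $K$ into another such exponent does not affect $\theta$. Doing so for the powers of $p$, and then for the resulting power of $z$, shows that $x\,h(W)\models\theta$ if and only if $\bar xz^M\models\theta$. All three assertions follow.
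\end{proof}

We now describe how operators act on residuals, for formulas of size at most $M$. Each rule is a fixed operation on subsets of $\cS$, independent of $W$ and of the formulas involved.
\begin{enumerate}
\item[(R1)] Boolean connectives act pointwise.
\item[(R2)] The residual of $\psi$ determines that of $\X\psi$. For non-empty $x$ we remove the first letter, and by~\eqref{eq:period} the empty word behaves as $z$.
\item[(R3)] The residual of $\psi_1\U\psi_2$ is determined by the residuals $\rho_1,\rho_2$ of its arguments and by its \emph{carry}, the truth value of $h(W)\models\psi_1\U\psi_2$. Indeed, if $x$ has a non-empty suffix outside $\rho_1\setminus\rho_2$, then $x$ is in the residual exactly when the longest such suffix is in $\rho_2$. Otherwise the carry decides.
\item[(R4)] If $\cS_0\not\subseteq\rho_1\setminus\rho_2$, the carry is itself determined by $\rho_1$ and $\rho_2$. This follows from~\eqref{eq:period} and from (R3) with $x=z$.
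\end{enumerate}

These rules alone allow $\nu$ to double at each until. The next lemma shows that this does not happen along a short branch. A \emph{context} $C$ is a formula with a single hole, which counts as a leaf.

\begin{lemma}\label{lem:context}
If $|C|\le K$ and $|C[\psi]|\le M$, then $\nu(C[\psi])\le\nu(\psi)+2$.
\end{lemma}
\begin{proof}
Let $\psi=\psi_0,\psi_1,\dots,\psi_d=C[\psi]$ be the subformulas on the path from the hole to the root, and write $\rho_j(W)$ for $\rho_{\psi_j}(W)$. Step $j$ builds $\psi_j$ from $\psi_{j-1}$ with a unary operator, or with a binary operator whose other argument $\theta$ is light. Call the step \emph{global} in two cases:
\begin{enumerate}
\item[(i)] $\psi_j=\theta\U\psi_{j-1}$ and $\rho_\theta=\cS$;
\item[(ii)] $\psi_j=\psi_{j-1}\U\theta$ and $\rho_\theta=\emptyset$.
\end{enumerate}
Any other step applies a fixed operation to the residual. For an until, this holds because Lemma~\ref{lem:light} supplies the hypothesis of (R4).

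Say that a global step \emph{resets} at $W$ if its carry is true in case (i), or false in case (ii). By (R3), $\rho_j(W)$ is then trivial. If the step does not reset, its carry is again known, so $\rho_j(W)$ is a fixed function of $\rho_{j-1}(W)$. Hence the words $W$ at which no step resets contribute at most $\nu(\psi)$ residuals of $C[\psi]$.

We claim that if step $j$ is global and $\rho_{j-1}(W)$ equals the residual of a light formula, then $\rho_j(W)$ is trivial. We may assume that the step does not reset.
\begin{itemize}
\item In case (i), \eqref{eq:period} gives $z\,h(W)\not\models\psi_j$, so $\rho_{j-1}(W)$ misses $\cS_0$. By Lemma~\ref{lem:light} it is empty, and by (R3) so is $\rho_j(W)$.
\item In case (ii), \eqref{eq:period} gives $z\,h(W)\models\psi_j$, so $\rho_{j-1}(W)$ contains $\cS_0$. By Lemma~\ref{lem:light} it equals $\cS$, and by (R3) so does $\rho_j(W)$.
\end{itemize}

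Now let $j<j'$ be consecutive global steps, and suppose that $\rho_j(W)$ is trivial. The steps in between apply fixed operations. So $\rho_{j'-1}(W)$ is the residual of the formula obtained from $\psi_{j'-1}$ by replacing $\psi_j$ with $\top$ or $\bot$. That formula has size at most $|C|$, so it is light, and $\rho_{j'}(W)$ is trivial by the claim.

Consequently, if some step resets at $W$, the residual after the last global step is trivial. Only fixed operations follow, so all such words $W$ contribute at most two residuals of $C[\psi]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:states}]
We show by induction on $j\le t$ that $|\phi|\le jK$ implies $\nu(\phi)\le f(j)$. Lemma~\ref{lem:light} handles light formulas. If $\phi$ is not light, write $\phi=C[\psi]$, where $\psi$ is a smallest subformula with $|\psi|>|\phi|-K$. Then $|C|\le K$, and $\psi$ has one or two arguments, each of size at most $|\phi|-K\le(j-1)K$. Rules (R1)--(R3) give $\nu(\psi)\le2f(j-1)^2$, and Lemma~\ref{lem:context} gives $\nu(\phi)\le f(j)$.
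\end{proof}

For $|\phi|\le M$, let $\cQ$ be the set of residuals of $\phi$. Since
\[
\rho_\phi(VW)=\set{x\in\cS: x\,h_0(V)\in\rho_\phi(W)},
\]
each $V\in\Gamma^*$ defines a map $\mu(V)\colon\cQ\to\cQ$ that sends $\rho_\phi(W)$ to $\rho_\phi(VW)$. We have $\mu(VV')=\mu(V)\circ\mu(V')$. By Fact~\ref{fact:count}, $\mu(V)^{M+1}=\mu(V)^M$ for every $V$. Finally, $h(V)\models\phi$ if and only if $\rho_\phi(V)$ contains the empty word. So $\mu(V)=\mu(V')$ implies that $\phi$ does not distinguish $h(V)$ from $h(V')$.

\subsection*{The two words}

The next construction nests words until a rank stops decreasing. This is a standard device for identities in finite semigroups; see~\cite{AVG,BKSS} for such identities and their link with separating words by automata. Given $E_1,\dots,E_r\in\Gamma^+$, let $W_0$ be empty and
\[
W_{i+1}=W_i\,E_1\,W_i\,E_2\,W_i\cdots E_r\,W_i .
\]

\begin{lemma}\label{lem:absorb}
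Let $\mu$ be as above, with $|\cQ|\le s$. Then $\mu(W_sE_jW_s)=\mu(W_s)$ for every $j\in[1,r]$.
\end{lemma}
\begin{proof}
Call \emph{rank} of $V$ the size of the image of $\mu(V)$. It lies in $[1,s]$, and is at most the rank of any factor of $V$. So $W_i$ and $W_{i+1}$ have the same rank for some $i<s$, and then each $W_iE_jW_i$ has this rank too.

Hence $\mu(W_iE_j)$ restricts to a permutation $\pi$ of the image of $\mu(W_i)$. As $\pi^{M+1}=\pi^M$, this permutation is the identity, and $\mu(W_iE_jW_i)=\mu(W_i)$ for all $j$. It follows that $\mu(W_{i+1})=\mu(W_i)$, and inductively that $\mu(W_s)=\mu(W_i)$.
\end{proof}

We can now give the reduction. We may assume that $\alpha$ is a positive integer. Fix the constants
\[
t=264\alpha,\qquad s=f(t),\qquad R=s^{2s},
\]
and take a set system as in Theorem~\ref{thm:GL}. Let $g=2m+3$ and $K=7g^2$. Name the elements of $\Gamma$ as $x^+$ and $x^-$ for $x\in[1,m]$, together with three delimiters $\vdash$, $\#$ and $\dashv$. For $T_j=\set{x_1,\dots,x_d}$ let
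\[
C_j=\#\,x_1^+\cdots x_d^+\ \#\,x_1^-\cdots x_d^-,\qquad
C'_j=\#\,(x_1^+)^d\ \#\,(x_1^-)^d .
\]
Each of these words consists of two \emph{clauses}, each beginning with $\#$. Let $Z={\vdash}\,C_1\cdots C_r\,{\dashv}$, and let $E_j$ be obtained from $Z$ by replacing $C_j$ with $C'_j$. The positive and negative words are
\[
u=h(W_s\,Z\,W_s),\qquad v=h(W_s).
\]
We take $(p,q)=(a,b)$ over two letters, and $(p,q)=(ab,abc)$ over three. Since $|W_s|\le(r+1)^s|Z|$ and $s$ is a constant, both words are computable in polynomial time.

\begin{proposition}\label{prop:no}
On a No instance, no extended formula of size at most $66\alpha K$ distinguishes $u$ from $v$.
\end{proposition}
\begin{proof}
Replacing $\F\psi$ by $\top\U\psi$ and $\G\psi$ by $\neg(\top\U\neg\psi)$ multiplies the size by at most $4$. We obtain a formula $\phi$ of size at most $tK$, which has at most $s$ residuals by Proposition~\ref{prop:states}.

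Colour $x\in[1,m]$ by the pair $(\mu(x^+),\mu(x^-))$. There are at most $s^{2s}=R$ colours, so some $T_j$ is monochromatic. Then $\mu(C_j)=\mu(C'_j)$, hence $\mu(Z)=\mu(E_j)$. Lemma~\ref{lem:absorb} gives $\mu(W_sZW_s)=\mu(W_s)$.
\end{proof}

\subsection*{A small separating formula}

\begin{proposition}\label{prop:yes}
On a Yes instance with $(p,q)=(a,b)$, some formula of $\LTL(\U,\X,\land)$ of size at most $6K$ separates $u$ from $v$.
\end{proposition}
\begin{proof}
The \emph{marker} of a cell is the letter $b$ just before it. From the marker of $z_i$, the next $b$ is at distance $K+2+i$. For $I\subseteq\Gamma$ let
\[
D_I=b\land\X^{K+2}\bigwedge_{j\in[0,g]\setminus I}\X^ja .
\]
Every non-blank cell is followed by at least $g$ letters $a$. So $D_I$ holds exactly at the markers of the cells $z_i$ with $i\in I$, which we call $I$-markers.

Call a position \emph{inner} if it lies before the final factor $z^M$. It is then followed by at least $K+3+g$ letters, and all $I$-markers are inner. Reading $\#$ as an integer in $[1,g]$, let
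\[
A=a\U\X^{K+2+\#}a .
\]
No two letters $b$ are adjacent, so $A$ holds at every inner letter $a$. At an inner letter $b$, it fails exactly when this letter is a $\#$-marker.

Let $H$ and its complement be hitting sets, and let $S=\set{x^+:x\in H}\cup\set{x^-:x\notin H}$. Every clause of $Z$ contains a letter of $S$, whereas each $E_j$ has a clause that does not. Put
\[
B=\big(\X(A\U D_S)\big)\U A,\qquad
\Phi=(a\U b)\U\big(D_{\set{\vdash}}\land(B\U D_{\set{\dashv}})\big).
\]
The formula $B$ holds at every inner position that is not a $\#$-marker. At a $\#$-marker, $A$ fails and holds at the next position, so $B$ agrees with $\X(A\U D_S)$. This says that an $S$-marker comes before any further $\#$-marker, that is, the clause contains a letter of $S$.

Both words end with $b$, so $a\U b$ holds everywhere. Hence $\Phi$ says that, between some $\vdash$ and the following $\dashv$, every clause contains a letter of $S$. This is true in $u$ because of $Z$. It is false in $v$, since $W_s$ is a product of words $E_j$.

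Finally, $|D_I|\le K+4+(g+1)(g+2)$ and $|A|\le K+g+5$. The formula $\Phi$ consists of three formulas $D_I$, two copies of $A$ and nine other nodes. As $g\ge5$, we get $|\Phi|\le5K+3g^2+11g+37\le6K$.
\end{proof}

A third letter lets us do without $\X$. Let $\sigma$ be the morphism with $\sigma(a)=ab$ and $\sigma(b)=abc$. It maps the binary versions of $u$ and $v$ to the ternary ones.

\begin{lemma}\label{lem:nonext}
For every $\theta\in\LTL(\U,\X,\land)$ over $\set{a,b}$, there is $\theta'\in\LTL(\U,\land)$ of size at most $11|\theta|$ such that $w\models\theta$ if and only if $\sigma(w)\models\theta'$, for all $w\in\set{a,b}^*b$.
\end{lemma}
\begin{proof}
Identify the positions of $w$ with the letters $a$ of $\sigma(w)$. We construct $\theta'$ so that it holds exactly at those letters $a$ where $\theta$ holds. Under this invariant, $J\theta'=b\U(c\U\theta')$ holds at a position if and only if the first $a$ at or after it exists and satisfies $\theta'$. The invariant is therefore maintained by
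\begin{align*}
a'&=a\land(a\U(b\land(b\U a))), & (\theta_1\land\theta_2)'&=\theta_1'\land\theta_2',\\
b'&=a\land(a\U(b\land(b\U c))), & (\theta_1\U\theta_2)'&=a\land(J\theta_1'\U J\theta_2'),\\
(\X\theta)'&=a\land(a\U(b\land J\theta')).
\end{align*}
The formula $a'$ is correct because $w$ does not end with $a$. Each node gives rise to at most $11$ nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:until}]
Take $k=66K$. On Yes instances, Proposition~\ref{prop:yes} and Lemma~\ref{lem:nonext} give a separating formula of size at most $k$ in the required fragment. On No instances, Proposition~\ref{prop:no} excludes all extended formulas of size at most $\alpha k$. A separating formula always exists: over two letters take $\X^{|u|-1}b$, and over three take its translation.
\end{proof}

\begin{corollary}\label{cor:np}
Deciding whether a sample has a separating formula of $\LTL(\U,\F,\G,\X,\land,\lor)$ of size at most $k$ is $\NP$-complete. Membership holds with $k$ in binary and the alphabet in the input. Hardness holds for two words over $\set{a,b}$.
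\end{corollary}
\begin{proof}
Only membership remains, and the argument of~\cite[Section~4]{MFL} carries over. It shows by induction that if $w$ ends with $c$, a negation-free formula true at a position of $w$ is true at that position of $wc$. The induction extends to $\U$, as a witness in $w$ is a witness in $wc$. So a separating formula accepts the language $wc^*$ for each positive word $w$ with last letter $c$. The union of these languages is defined by a formula of $\LTL(\G,\X,\land,\lor)$ of polynomial size, which is separating whenever any formula is. It therefore suffices to guess and evaluate a formula of polynomial size.
\end{proof}

\section{Perspectives and open problems}\label{sec:open}

Of the $19$ fragments shown $\NP$-complete over a fixed alphabet in~\cite{MFL}, twelve are hard only because the sample may have many words, and seven are hard for two words. With until, two words already rule out every constant approximation ratio, unless $\mathsf{P}=\NP$.

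The degree of the polynomial in our last reduction grows with $\alpha$, so it does not give a ratio that grows with the input.

\begin{open}
For two words of length at most $\ell$ and the full logic, can the size of a smallest separating formula be approximated in polynomial time within a factor polylogarithmic in $\ell$?
\end{open}

Proposition~\ref{prop:states} relies on counting every occurrence of a subformula. We leave open the complexity for two words when size counts distinct subformulas, as in~\cite{NG,BNR}. We also do not know whether five letters are needed in Theorem~\ref{thm:noand}, or whether the ratio $3$ is achievable for all seven fragments of Theorem~\ref{thm:nountil}.

\end{document}
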